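\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\RR{\mathbb{R}}
\newcommand\NN{\mathbb{N}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\newcommand\Val{\mathop{\hbox{\sc Val}}\nolimits}
\newcommand\ValC{\underline{\Val}_{\,C}}
\newcommand\ValR{\overline{\Val}_{R}}

\begin{document}

\title{One optimal strategy for all agility functions:\\
a min-max theorem for Cops and Robber on length spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Mohar's game of Cops and Robber, the robber chooses the initial position and announces the lengths of all steps, and finitely many cops then try to come close to him. Mohar proved a min-max theorem for compact geodesic spaces and decreasing step lengths, with strategies that depend on the announced sequence. We prove it for every length space and every sequence with infinite sum, and we show that the announcement is unnecessary. The cops have a single memoryless strategy that attains the value of the game exactly, even if the robber chooses the step lengths during the play. The robber loses at most his longest step length against this value, and this bound is exact on spheres. On geodesic spaces, the same number is the value of the game in continuous time with no time limit.
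\end{abstract}

\section{Introduction}

The theory of pursuit and evasion has developed along two lines. The continuous one goes back to Rado's Lion and Man problem \cite{Li86} and to the differential games of Isaacs \cite{Is65}. There the players run along curves and can react at every instant. The discrete one was started by Quilliot \cite{Qu78} and by Nowakowski and Winkler \cite{NW83}, and was extended to several pursuers by Aigner and Fromme \cite{AF84}. There the cops and the robber take turns on a graph. On a finite graph exactly one side can win, but in continuous time this may fail. Bollob\'as, Leader and Walters \cite{BLW12} proved that in a compact space with a time limit, at least one of the lion and the man has a winning strategy, and they found compact spaces in which both do.

Mohar \cite{Mo21} proposed a game that lies between these two. It is played in discrete steps on a compact geodesic space. The robber chooses the initial position and announces an \emph{agility function} $\tau$, which lists the lengths of all steps. The outcome is the infimum of his distance from the cops. The main theorem of \cite{Mo21} says that for every decreasing $\tau$, the lower and the upper value of the game agree. Their supremum over all $\tau$ is the value $\Val$ of the game. This theorem is the basis for the subsequent work on cop numbers of geodesic spaces \cite{Mo22,IMW22,Ge23,IMW24}.

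In that theorem, the supremum over $\tau$ stands outside both the minimization and the maximization. The cops therefore select their strategy after learning an infinite part of the robber's strategy. This is also true of the optimal strategy in \cite[Section~3]{Mo22}, which is obtained by joining better and better strategies for one fixed decreasing $\tau$. We show that the cops can commit themselves first. If $v_\tau(s,q)$ denotes the outcome when the robber uses the strategy $s$ and the cops use $q$, our main result (Theorem \ref{thm:main}) states that
$$
  \sup_\tau\,\sup_s\,\inf_q\, v_\tau(s,q) \;=\; \min_q\,\sup_\tau\,\sup_s\, v_\tau(s,q).
$$
The minimum is attained by a strategy that sees only the current positions and the current step length. This holds for any finite number of cops in any length space, without compactness, completeness or the existence of shortest paths.

We also prove that the game has a value $\Val(\tau)$ for every agility, monotone or not, and that
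$$
   \Val-\sup_n\tau(n)\;\le\;\Val(\tau)\;\le\;\Val
$$
whenever $\tau$ is bounded. Hence constant agility functions already determine the cop number. The optimal strategy of the cops has three further properties (Theorem \ref{thm:universal}). It remains optimal if the robber chooses the step lengths as he goes. From each initial position, it is optimal for that position up to a prescribed error, which in general cannot be zero. Finally, it catches the robber whenever some strategy without advance knowledge of the step lengths can guarantee to do so. For geodesic spaces we show in addition that $\Val$ is the value of the game with the continuous-time rules of \cite{BLW12}, with no time limit and with the same outcome as above (Theorem \ref{thm:continuous}).

The proof in \cite{Mo21} passes to a limit of finite games, and this is not possible in our generality. We use transfinite ranks instead. For a fixed agility, the existence of a value is then a short application of the argument of Gale and Stewart \cite{GS53}. A similar use of determinacy is noted in \cite[Section~2]{BLW12}, and values of pursuit games in metric spaces were studied earlier by Mycielski \cite{My88}. The new work is in removing the dependence on $\tau$.

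We borrow several ideas. The sets that we call havens, with a name taken from Seymour and Thomas \cite{ST93}, are a metric form of the stable bridges of Krasovskii and Subbotin \cite{KS88}, and the robber uses them as in their method of extremal aiming. The requirement that time diverges is treated as in timed games \cite{AFHMS03}. Restarting with increasing precision comes from \cite{Mo22}. To do this without memory, we let one cop record a counter in his own position; such coding is familiar from topological games \cite{GT86}. The passage between discrete and continuous time follows \cite{BLW12}.

\section{Length spaces}

A metric space $(X,d)$ is a \emph{length space} if the distance between any two points is the infimum of the lengths of the paths joining them. It is \emph{geodesic} if this infimum is always attained. Compact length spaces are geodesic, while a plane with one point removed is not; see \cite{BBI01}. From now on, $X$ is a length space and $k\ge1$ is an integer. All our results are trivial for a single point, so we assume that $|X|\ge2$. On $X^k$ we use the metric $d(c,c')=\max_i d(c_i,c_i')$.

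The following two lemmas contain all the geometry that the main theorem needs.

\begin{lemma}\label{lem:split}
Let $Y$ be $X$ or $X^k$. Suppose that $x,y\in Y$, $t\ge0$, $a>0$ and $d(x,y)<t+a$. Then there is $z\in Y$ with $d(x,z)\le t$ and $d(z,y)<a$. If $t>0$, then $z$ can be chosen in any given dense subset of $Y$.
\end{lemma}

\begin{proof}
If $t=0$, take $z=x$. Let $t>0$. In $X$, take a path from $x$ to $y$ of length less than $t+a$, and let $z$ divide its length in the ratio $t:a$. In $X^k$, do this in each coordinate. Then $d(x,z)<t$ and $d(z,y)<a$. These two conditions define a nonempty open set, which meets every dense set.
\end{proof}

\begin{lemma}\label{lem:dense}
The space $X^k$ contains pairwise disjoint dense subsets $D_1,D_2,\dots$
\end{lemma}

\begin{proof}
Fix $o\in X$ and put $D_j=\{c\in X^k \mid d(o,c_1)\in\QQ+j\sqrt2\}$. These sets are pairwise disjoint. Let $B$ be an open ball in $X$ with center $x$. It is path-connected, since each of its points is joined to $x$ by a path shorter than the radius. The function $d(o,\cdot)$ is not constant on $B$. For $x=o$ this holds because $X$ has no isolated points. For $x\ne o$, Lemma \ref{lem:split} with $a=d(x,o)$ and small $t$ gives a point of $B$ that is closer to $o$ than $x$ is. So the values of $d(o,\cdot)$ on $B$ fill a nondegenerate interval, and this interval meets $\QQ+j\sqrt2$.
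\end{proof}

\section{Game of Cops and Robber on length spaces}

\subsubsection*{Rules of the game}

A \emph{position} is a pair $p=(r,c)\in P:=X\times X^k$, where $r$ is the location of the robber and $c_1,\dots,c_k$ are the locations of the cops. Its \emph{gap} is $\gap(r,c)=\min_i d(r,c_i)$. A \emph{move} of the robber from $(r,c)$ is a pair $(r',t)$ with $t>0$ and $d(r,r')\le t$. A \emph{reply} to this move is a point $c'\in X^k$ with $d(c,c')\le t$. The move and the reply form a \emph{step of length $t$}, which \emph{leads to} the position $(r',c')$.

A \emph{play} is an infinite sequence of steps, with positions $p^n=(r^n,c^n)$ for $n\ge0$ and step lengths $t_n$ for $n\ge1$. It is \emph{fair} if $\sum_n t_n=\infty$. Its \emph{outcome} is
$$
    v=\inf_{n\ge0}\gap(p^n).
$$
The robber is \emph{caught} if $\gap(p^n)=0$ for some $n$. We let the play continue after a capture, which does not affect the outcome.

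An \emph{agility} is a function $\tau:\NN\to(0,\infty)$ with $\sum_n\tau(n)=\infty$, and we write $\|\tau\|=\sup_n\tau(n)$. We consider two versions of the game.
\begin{itemize}
\item In the \emph{standard game} of \cite{Mo21}, the robber chooses $p^0$ and announces an agility $\tau$. Then $t_n=\tau(n)$ for all $n$.
\item In the \emph{free game}, nothing is announced. The robber chooses $t_n$ when he makes his $n$th move, and he is only required to make the play fair.
\end{itemize}

\begin{lemma}\label{lem:approach}
Let $(r',t)$ be a move from $(r,c)$, let $a>0$, and let $D\subseteq X^k$ be dense. If $\gap(r',c)<t+a$, then there is a reply $c'\in D$ with $\gap(r',c')<a$. In particular, there is such a reply if $\gap(r,c)<a$.
\end{lemma}

\begin{proof}
Choose $i$ with $d(c_i,r')<t+a$, and obtain $y$ from $c$ by replacing $c_i$ with $r'$. Apply Lemma \ref{lem:split} to $c$ and $y$. The last claim follows from $\gap(r',c)\le\gap(r,c)+t$.
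\end{proof}

\subsubsection*{Strategies and values}

A \emph{strategy} may use the whole history of the play and, in the standard game, the announced agility. A strategy of the robber in the free game is \emph{fair} if all plays consistent with it are fair. A strategy is \emph{memoryless} if it is a function $(r,c,t)\mapsto r'$ for the robber, or a function $(r',c,t)\mapsto c'$ for the cops. A memoryless strategy can be used with every agility, and the cops can use it in the free game. A strategy \emph{guarantees} a bound on the outcome if all fair plays consistent with it satisfy that bound.

Let $v_\tau(s,q)$ be the outcome of the standard game under the strategies $s$ and $q$, where $s$ includes the choice of $p^0$. In the notation of \cite{Mo21},
$$
  \ValC(\tau)=\sup_s\inf_q v_\tau(s,q) \qquad\text{and}\qquad \ValR(\tau)=\inf_q\sup_s v_\tau(s,q).
$$
Clearly $\ValC(\tau)\le\ValR(\tau)$. We shall prove equality and denote the common value by $\Val(\tau)$. We put $\Val=\sup_\tau\Val(\tau)\in[0,\infty]$. The \emph{cop number} $c(X)$ is the least $k$ for which $\Val=0$, or $\infty$ if there is no such $k$.

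The strategies in \cite{Mo21} depend only on the current positions and the remaining part of $\tau$. We will see in Section \ref{sect:fixed} that this restriction does not change the values.

\subsubsection*{Havens}

A nonempty set $H\subseteq P$ is a \emph{haven} if for every $(r,c)\in H$ and every $c'\in X^k$, there is $r'\in X$ such that
$$
    (r',c')\in H \qquad\text{and}\qquad d(r,r')\le d(c,c').
$$
Its \emph{width} is $w(H)=\inf_{p\in H}\gap(p)$. We define
$$
   V(p)=\sup\{w(H)\mid H \text{ is a haven containing } p\} \qquad\text{and}\qquad V^*=\sup_{p\in P}V(p).
$$
Since $P$ is a haven, $0\le V(p)\le\gap(p)$. These definitions do not involve step lengths. We will prove that $\Val=V^*$.

\subsubsection*{Examples}

The examples use results proved below, and they are not needed in any proof.

\medskip\noindent
{\bf 1. The sphere.}
Let $X$ be a unit sphere of any positive dimension, and let $k=1$. The antipodal pairs form a haven of width $\pi$, so $\Val=\pi$, as observed in \cite{Mo21}. In step $n$ the cop can come within $\max\{\pi-\tau(n),0\}$ of the robber. Together with Theorem \ref{thm:main}, this gives
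$$
   \Val(\tau)=\max\{\pi-\|\tau\|,0\}
$$
for every agility $\tau$. Thus our lower bound on $\Val(\tau)$ is exact. It also follows that the robber, unlike the cops, need not have a strategy that attains $\Val$.

\medskip\noindent
{\bf 2. The strip.}
This variation on the cylinder in \cite{Mo21} shows that the cops cannot always guarantee $V(p)$ from a given position $p$. Let $X=\RR\times[0,1]$ with the Euclidean metric. In the position $p$, the robber is at $(1,0)$ and a single cop is at $(0,1)$.

Let $0<\mu<1$ and $\kappa=\sqrt{1-\mu^2}$. In continuous time, let $x(u)$ be the first coordinate of the robber at time $u$. The cop can be at $(\kappa(x(u)-1),\,1-\mu u)$ for $0\le u\le1/\mu$. At some moment the two players are at the same height, and their distance is then at most $1+(1-\kappa)/\mu\le1+\mu$. By Theorem \ref{thm:continuous}, $V(p)\le1$.

Now let the robber run to the right with steps of length 1. The gap is $\sqrt2$ as long as the cop does the same. Once the cop does anything else, he falls behind horizontally by more than 1, and he can never reduce this lag. So every such play has outcome strictly greater than 1.

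\medskip\noindent
{\bf 3. The star.}
As in \cite[Section~2]{BLW12}, join segments of lengths $1,2,3,\dots$ at one end. Put the robber at the center and one cop at the far end of the shortest segment. Since this tree contains no infinite ray, the cop catches the robber by walking towards him. However, for any given finite number of steps, the robber can keep the distance 1 by entering a long segment. So finite games do not approximate the game in this space.

\medskip\noindent
{\bf 4. The infinite torus.}
Let $X$ be the product of circles of lengths $2^{-n}$ ($n\ge1$), with the supremum metric. This space is compact and geodesic, and its translations act transitively by isometries. Consider the positions in which, for each $i\le k$, the $i$th coordinate of the robber is antipodal to the $i$th coordinate of the $i$th cop. They form a haven of width at least $2^{-k-1}$, so $c(X)=\infty$. The idea is known from strong products of cycles \cite{NN98}. The example refutes Conjecture~6.4 of \cite{Ge23}, that every homogeneous compact geodesic space has finite cop number.

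\section{Havens and strategies of the robber}

A haven describes how the robber could respond if the cops moved first. In the actual game he moves first, and so he lags behind the haven. The next lemma shows that this lag does not accumulate.

\begin{lemma}\label{lem:chase}
For every haven $H$ and every $\eta>0$, the robber has a memoryless strategy with the following property. For every $h>0$, each consistent play that starts in $H$ and has all step lengths at most $h$ satisfies $v\ge w(H)-h-\eta$.
\end{lemma}

\begin{proof}
For every $c\in X^k$, the set $H(c)=\{x\mid(x,c)\in H\}$ is nonempty. Let $e(r,c)$ be the distance from $r$ to $H(c)$, so that $\gap(r,c)\ge w(H)-e(r,c)$.

Given $(r,c,t)$, let $\mu$ be the least multiple of $\eta$ that exceeds $e(r,c)$, and choose $x\in H(c)$ with $d(r,x)<\mu$. If $d(r,x)\le t$, the robber moves to $r'=x$. Otherwise $t<\mu$, and by Lemma \ref{lem:split} he can move to a point $r'$ with $d(r',x)<\mu-t$.

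Let $M$ be the least multiple of $\eta$ that exceeds $h$. We claim that $e<M$ throughout the play. Initially $e=0$. If $e(r,c)<M$, then $\mu\le M$, and in both cases above we have $d(r',x)+t<M$. For any reply $c'$, the haven provides $x'\in H(c')$ with $d(x,x')\le t$. Thus $e(r',c')\le d(r',x)+t<M$. Since $M\le h+\eta$, the lemma follows.
\end{proof}

Conversely, every fair strategy gives rise to havens. This remains true if the strategy only works against cops who are confined to a dense set, which is essential in Section \ref{sect:universal}.

\begin{lemma}\label{lem:haven}
Let $D\subseteq X^k$ be dense. Suppose that the robber has a strategy in the free game from $p$ such that every consistent play with all replies in $D$ is fair and has outcome at least $b$. Then $V(p)\ge b$.
\end{lemma}

\begin{proof}
Call $(r',c,t)$ a \emph{situation} if, after some finite play that is consistent with the strategy and has all replies in $D$, the cops are at $c$ and the strategy prescribes the move $(r',t)$. Fix $\eta>0$. Let $H$ consist of all positions $(x,y)$ for which there are a situation $(r',c,t)$ and a number $\lambda\in[0,t]$ with
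\begin{equation}\label{eq:H}
    d(c,y)<\lambda+\eta \qquad\text{and}\qquad d(x,r')<t-\lambda+\eta .
\end{equation}
The first move of the strategy, with $\lambda=0$, shows that $p\in H$.

If (\ref{eq:H}) holds, then $\gap(r',c)<t+2\eta+\gap(x,y)$. By Lemma \ref{lem:approach}, some reply in $D$ leads to a gap smaller than $2\eta+\gap(x,y)$. That gap is at least $b$, so $\gap(x,y)>b-2\eta$ for all $(x,y)\in H$.

It remains to show that $H$ is a haven. Let $(x,y)$ satisfy (\ref{eq:H}), let $y'\in X^k$, and put $\ell=d(y,y')$ and $L=\lambda+\ell$. We continue a play in which the situation $(r',c,t)$ occurs. Number its steps so that $c^0=c$ and $(r^1,t_1)=(r',t)$, and write $S_j=t_1+\dots+t_j$ and $S_0=0$. The inequality
\begin{equation}\label{eq:walk}
    d(c^j,y')<L-S_j+\eta
\end{equation}
holds for $j=0$. As long as $S_j<L$, Lemma \ref{lem:split} lets the cops choose a reply $c^j\in D$ that satisfies (\ref{eq:walk}). The robber follows his strategy. By fairness, there is a first index $m\ge1$ with $S_m\ge L$.

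Now $(r^m,c^{m-1},t_m)$ is a situation, and $\lambda':=L-S_{m-1}$ lies in $[0,t_m]$. By (\ref{eq:walk}) we have $d(c^{m-1},y')<\lambda'+\eta$. Moreover,
$$
   d(x,r^m)<(t_1-\lambda+\eta)+t_2+\dots+t_m=\ell+(t_m-\lambda'+\eta).
$$
Lemma \ref{lem:split} gives $x'$ with $d(x,x')\le\ell$ and $d(x',r^m)<t_m-\lambda'+\eta$. Hence $(x',y')\in H$, and $H$ is a haven. We conclude that $V(p)\ge b-2\eta$ for every $\eta>0$.
\end{proof}

\begin{lemma}\label{lem:max}
If $X$ is compact, then some haven has width $V^*$.
\end{lemma}

\begin{proof}
Take havens $H_n$ with $w(H_n)\to V^*$. Let $H$ be the set of all subsequential limits of sequences $(p_n)$ with $p_n\in H_n$. It is nonempty, and all of its positions have gap at least $V^*$. Suppose that $(r_n,c_n)\in H_n$ tends to $(r,c)$ along a subsequence, and let $c'\in X^k$. Choose $r_n'$ with $(r_n',c')\in H_n$ and $d(r_n,r_n')\le d(c_n,c')$. Along a further subsequence, $r_n'$ tends to a point $r'$. Then $(r',c')\in H$ and $d(r,r')\le d(c,c')$, so $H$ is a haven.
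\end{proof}

\section{Games with a fixed agility}
\label{sect:fixed}

The next lemma is the determinacy of open games \cite{GS53}. We include the proof because the form of the strategies matters.

\begin{lemma}\label{lem:GS}
For every agility $\tau$ and every $a>0$, there are a set $S\subseteq P$ and strategies $s$ and $q$ such that $s$ guarantees $v\ge a$ from every position in $S$, and $q$ guarantees $v<a$ from every position outside $S$. Both strategies depend only on the current positions and the remaining part of $\tau$.
\end{lemma}

\begin{proof}
A \emph{state} is a pair $(p,\sigma)$, where $p\in P$ and $\sigma$ is a tail of $\tau$. A step from this state has length $\sigma(1)$ and removes the first term of $\sigma$. Give rank 0 to the states with $\gap(p)<a$. By transfinite recursion, give rank $\alpha$ to a state that has no smaller rank if every move from it has a reply leading to a state of rank less than $\alpha$.

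The cops choose a reply of least rank whenever some reply leads to a ranked state. From a ranked state, the rank then decreases in every step until it reaches 0. In a state that never receives a rank, the gap is at least $a$, and the robber has a move for which no reply leads to a ranked state. He always chooses such a move. Let $S$ consist of all $p$ for which $(p,\tau)$ has no rank.
\end{proof}

Let $\Val(p,\tau)$ be the supremum of the lower bounds on $v$ that the robber can guarantee from $p$ with agility $\tau$.

\begin{corollary}\label{cor:fixed}
Let $\tau$ be an agility. Then $\ValC(\tau)=\ValR(\tau)=\sup_p\Val(p,\tau)$. From any position $p$, the cops can guarantee $v<a$ for each $a>\Val(p,\tau)$. Furthermore,
$$
   V(p)-\|\tau\|\le\Val(p,\tau)\le V(p).
$$
\end{corollary}

\begin{proof}
If $a>\Val(p,\tau)$, then $p$ is not in the set $S$ of Lemma \ref{lem:GS}, so the cops can guarantee $v<a$ from $p$. If $a>\sup_p\Val(p,\tau)$, then $S$ is empty, and so $\ValR(\tau)\le a$. Thus $\ValR(\tau)\le\sup_p\Val(p,\tau)\le\ValC(\tau)$, and equality holds throughout.

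The lower bound on $\Val(p,\tau)$ is Lemma \ref{lem:chase}. A strategy of the robber for the agility $\tau$ is a fair strategy in the free game, so the upper bound is Lemma \ref{lem:haven} with $D=X^k$.
\end{proof}

If $0<a<\Val(p,\tau)$, then $p\in S$. So both players can approach the value with the strategies of Lemma \ref{lem:GS}. These are strategies in the narrower sense of \cite{Mo21}, and hence the corollary also holds with the definitions given there.

\section{Games in continuous time}

In this section $X$ is geodesic, and we use the rules of \cite{BLW12}. Starting from a position $p$, the robber traces a 1-Lipschitz path $\rho:[0,\infty)\to X$, and the cops trace a 1-Lipschitz path $\gamma:[0,\infty)\to X^k$. A strategy assigns a path of one player to each path of the other. If two paths of the opponent agree on an interval $[0,u]$, then the responses to them must agree on $[0,u]$ as well. The outcome is $\inf_u\gap(\rho(u),\gamma(u))$.

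Let $R(p)$ be the supremum of the lower bounds on the outcome that the robber can guarantee. Let $C(p)$ be the infimum of the upper bounds that the cops can guarantee. Two such strategies need not produce a common play, so even the inequality $R(p)\le C(p)$ requires a proof.

\begin{theorem}\label{thm:continuous}
If $X$ is geodesic, then $R(p)=C(p)=V(p)$ for every position $p$, and the cops can guarantee an outcome of at most $V^*$ from every position. If $X$ is also compact, then from some position the robber can guarantee an outcome of at least $V^*$.
\end{theorem}

\begin{proof}
Let $F$ be a strategy of the robber from $p$. We claim that the positions $(F(\gamma)(u),\gamma(u))$, taken over all $\gamma$ and $u$, form a haven. Indeed, the cops can follow $\gamma$ until time $u$ and then reach any $c'$ in time $d(\gamma(u),c')$. The robber's response agrees with $F(\gamma)$ until time $u$, and in the additional time he travels at most $d(\gamma(u),c')$. This proves that $R(p)\le V(p)$.

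Next, let $H$ be a haven containing $p$, and let $h>0$. The robber applies Lemma \ref{lem:chase} with $\eta=h$ and steps of length $h$. He regards $\gamma(nh)$ as the $n$th reply, and he walks from $r^{n-1}$ to $r^n$ during $[(n-1)h,nh]$. In this interval the gap is at least $\gap(p^n)-2h\ge w(H)-4h$. Hence $R(p)\ge V(p)$. His path on $[0,nh]$ depends only on the path of the cops on $[0,(n-1)h]$. So this strategy can be played against any strategy of the cops, one interval at a time, which gives $C(p)\ge V(p)$.

By Corollary \ref{cor:fixed}, the cops have a strategy for steps of length $h$ that guarantees $v<V(p)+h$. They regard $\rho(nh)$ as the $n$th move of the robber. They wait during $[0,h]$, and they walk from $c^{n-1}$ to $c^n$ during $[nh,(n+1)h]$. At time $(n+1)h$ the gap is at most $\gap(p^n)+h$. So at some multiple of $h$ it is less than $V(p)+2h$, and $C(p)\le V(p)$ follows.

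To guarantee $V^*$, the cops run this procedure with $h=1,\frac12,\frac13,\dots$ in turn, each time from the current position. A round ends at the first multiple of $h$, counted from its start, at which the gap is less than $V^*+2h$. After each round they wait for one unit of time, so that the rounds cover all of $[0,\infty)$.

Finally, let $X$ be compact, and let $p$ belong to a haven of width $V^*$ (Lemma \ref{lem:max}). The robber has strategies $F_n$ from $p$ that guarantee $V^*-4/n$. Following the remark after \cite[Lemma~3]{BLW12}, let $F(\gamma)(u)$ be the limit of $F_n(\gamma)(u)$ along a fixed nonprincipal ultrafilter. The Lipschitz condition, the agreement on initial intervals and the bound on the gap all pass to the limit. So $F$ is a strategy that guarantees $V^*$.
\end{proof}

The examples in \cite{BLW12} where both players win concern exact capture. Theorem \ref{thm:continuous} shows that in a geodesic space this cannot happen when the aim of the cops is to come arbitrarily close, even under the original rules.

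\section{Free games}

We return to an arbitrary length space. The ranks of Lemma \ref{lem:GS} do not work in the free game. The robber can take any number of tiny steps, so the cops cannot expect an ordinal to decrease in each of them. We therefore measure progress by an ordinal together with a real number, which bounds the time until the ordinal decreases.

\begin{lemma}\label{lem:rank}
Let $D\subseteq X^k$ be dense and let $A\subseteq P$. There are a set $W$ with $A\subseteq W\subseteq P$ and a memoryless strategy $q$ of the cops, with all replies in $D$, such that the following hold in the free game.
\begin{enumerate}[\rm(a)]
\item The strategy $q$ leads into $W$ whenever some reply in $D$ does. There is such a reply to every move from a position in $W\setminus A$.
\item Every fair play that starts in $W$ and is consistent with $q$ visits $A$.
\item From any position outside $W$, the robber has a strategy such that every consistent play with all replies in $D$ is fair and avoids $W$.
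\end{enumerate}
\end{lemma}

\begin{proof}
In this proof all replies are taken from $D$. Every move has such a reply, since $D$ is dense.

For $U\subseteq P$ and $p\in P$, say that the robber can \emph{avoid $U$ for time $\theta$} from $p$ if he has a strategy such that every consistent play has an index $n\ge0$ with
$$
   t_1+\dots+t_n\ge\theta \qquad\text{and}\qquad p^1,\dots,p^n\notin U.
$$
This is always possible for $\theta=0$. Let $T_U(p)\in[0,\infty]$ be the supremum of all such $\theta$. If $(r',t)$ is a move from $p$ for which no reply leads into $U$, then
\begin{equation}\label{eq:dp}
    T_U(p)\ge t+\inf_{c'}T_U(r',c'),
\end{equation}
where $c'$ runs over all replies. Indeed, let $\theta$ be zero or any positive number below the infimum. The robber can make this move and then, after any reply, avoid $U$ for time $\theta$.

Define increasing sets $U_\alpha$, indexed by ordinals, by
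$$
    U_0=A, \qquad U_{\alpha+1}=U_\alpha\cup\{p\mid T_{U_\alpha}(p)<\infty\},
$$
and by taking unions at limit ordinals. They are eventually equal to a fixed set $W$. The \emph{rank} of $p\in W$ is the least $\alpha$ with $p\in U_\alpha$. It is either 0 or a successor. Put $\theta(p)=0$ if the rank is 0, and $\theta(p)=T_{U_\alpha}(p)<\infty$ if the rank is $\alpha+1$.

Given $(r',c,t)$, the strategy $q$ considers the replies that lead into $W$, and among them those of least rank. From these it chooses one for which $\theta$ is within $t/2$ of its infimum over them. If no reply leads into $W$, it chooses an arbitrary reply.

Let $p$ have rank $\alpha+1$, and let $(r',t)$ be a move from $p$. If some reply leads into $U_\alpha$, then $q$ lowers the rank. Otherwise (\ref{eq:dp}) gives
$$
    \inf_{c'}T_{U_\alpha}(r',c')\le\theta(p)-t<\infty .
$$
In this case, the replies with finite $T_{U_\alpha}$ are exactly those that lead to rank $\alpha+1$. So $q$ keeps the rank and lowers $\theta$ by at least $t/2$. This proves (a).

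Suppose that a play consistent with $q$ starts in $W$ and never visits $A$. Its ranks do not increase, so they are eventually constant. From then on, the nonnegative quantity $\theta$ drops by at least $t_n/2$ in step $n$. Hence $\sum_n t_n<\infty$, which proves (b).

If $p\notin W$, then $T_W(p)=\infty$, because the sets $U_\alpha$ have stopped growing. So the robber can avoid $W$ for time 1. He does so, and as soon as the step lengths add up to at least 1, he starts again from the current position, which is outside $W$. This proves (c).
\end{proof}

The free game is also relevant to exact capture. We say that the robber is \emph{caught in time $T$} if he is caught no later than in the first step $n$ with $t_1+\dots+t_n\ge T$. In a compact space, knowing the agility does not help the cops to meet such a deadline.

\begin{theorem}\label{thm:time}
Let $X$ be a compact geodesic space, let $p\in P$ and let $T>0$. Suppose that for every agility, the cops have a strategy from $p$ that catches the robber in time $T$. Then they have a strategy from $p$ that catches him in time $T$ in every fair play of the free game.
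\end{theorem}

\begin{proof}
For a finite sequence $\sigma$ of step lengths, let $K_\sigma$ be the set of positions from which the cops can force the gap to be 0 after these steps. Thus $K_\emptyset=\{p\mid\gap(p)=0\}$, and a position is in $K_{(t,\sigma)}$ if every move of length $t$ from it has a reply leading into $K_\sigma$.

These sets are closed, by induction on the number of steps. To see this, let $(r_n,c_n)\in K_{(t,\sigma)}$ tend to $(r,c)$, and let $d(r,r')\le t$. On a shortest path from $r_n$ to $r'$, choose $r_n'$ with $d(r_n,r_n')\le t$ and $d(r_n',r')\le d(r_n,r)$. Take replies $c_n'$ with $(r_n',c_n')\in K_\sigma$. Any limit point $c'$ of these is a reply to $(r',t)$ with $(r',c')\in K_\sigma$.

If $\sigma'$ arises from $\sigma$ by subdividing steps, then $K_{\sigma'}\subseteq K_\sigma$. Indeed, the cops can cut each move of the robber along a shortest path and combine their replies to the pieces (compare the subdivision lemmas in \cite[Section~5]{Mo21}).

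For $u>0$, let $L_u$ be the intersection of all $K_\sigma$ such that $\sigma$ has sum $u$. A cop who has caught the robber can stay with him, so our assumption gives $p\in L_T$. Let $(r,c)\in L_u$, and let $(r',t)$ be a move.

Suppose first that $t<u$. For each $\sigma$ with sum $u-t$, the replies that lead into $K_\sigma$ form a nonempty compact set. Finitely many such sequences have a common subdivision, so these sets have the finite intersection property. Hence some reply leads into $L_{u-t}$.

If $t\ge u$, choose $x$ with $d(r,x)\le u$ and $d(x,r')\le t-u$. Since $(r,c)\in K_{(u)}$, some cop is within distance $u$ of $x$, and he can move to $r'$. Starting with $u=T$ and using these replies, the cops catch the robber in time $T$.
\end{proof}

\section{One strategy for all agility functions}
\label{sect:universal}

Lemmas \ref{lem:haven} and \ref{lem:rank} allow the cops to approach $V^*$ within any fixed error. To attain it, they have to repeat this with errors tending to 0. Between two close approaches the gap may become large again, and a memoryless strategy seems to have no way of knowing which error comes next. We overcome this by keeping the cops in the dense set $D_j$ during the $j$th attempt. The robber may set this counter as he likes in the initial position, but the construction works for any initial value.

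\begin{theorem}\label{thm:universal}
Let $X$ be a length space, let $k\ge1$ and let $\eps>0$. The cops have a memoryless strategy $q_0$ such that every fair play of the free game that is consistent with $q_0$, from any initial position $p$, has the following properties.
\begin{enumerate}[\rm(a)]
\item Its outcome is at most $V^*$.
\item Its outcome is less than $V(p)+\eps$.
\item The robber is caught, unless he has a fair strategy from $p$ that avoids capture against all replies.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W^*$ and $q^*$ be given by Lemma \ref{lem:rank} for $D=X^k$ and the set of positions with gap 0. Take $D_1,D_2,\dots$ from Lemma \ref{lem:dense} and put $\eps_j=\eps/j$. For integers $j,m\ge1$, let $W_{j,m}$ and $q_{j,m}$ be given by Lemma \ref{lem:rank} for $D_j$ and the set
$$
    A_{j,m}=\{p\in P\mid \gap(p)<m\eps_j\}.
$$
We need two facts about these sets.
\begin{enumerate}[\rm(i)]
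\item If $V(p)<m\eps_j$, then $p\in W_{j,m}$. This follows from Lemma \ref{lem:rank}(c) and Lemma \ref{lem:haven}.
\item Every move from a position in $W_{j,m}$ has a reply in $D_j$ that leads into $W_{j,m}$. For positions in $A_{j,m}$ this is Lemma \ref{lem:approach}, and for the others it is Lemma \ref{lem:rank}(a).
\end{enumerate}

Suppose that the cops see $(r',c,t)$. The \emph{index} is the integer $j$ with $c\in D_j$, or $j=1$ if $c$ lies in none of these sets. The \emph{level} is the least $m\ge1$ such that some reply in $D_j$ leads into $W_{j,m}$. It exists because the sets $A_{j,m}$ ($m\ge1$) cover $P$. The strategy $q_0$ uses the first of the following rules that applies.
\begin{description}
\item[(R1)] If some reply leads into $W^*$, follow $q^*$.
\item[(R2)] If $\gap(r',c)<t+m\eps_j$, choose a reply $c'\in D_{j+1}$ with $\gap(r',c')<m\eps_j$. It exists by Lemma \ref{lem:approach}.
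\item[(R3)] Follow $q_{j,m}$.
\end{description}
All of this depends only on $(r',c,t)$, so $q_0$ is memoryless.

Consider a fair play from $p$ that is consistent with $q_0$. Once the play is in $W^*$, Lemma \ref{lem:rank}(a) shows that (R1) is used until the robber is caught, and Lemma \ref{lem:rank}(b) shows that he is caught. If $p\notin W^*$, then he has a fair strategy that avoids capture, by Lemma \ref{lem:rank}(c). This proves (c). If (R1) is ever used, the play enters $W^*$ and its outcome is 0. So for (a) and (b), we may assume that (R1) is never used.

Divide the play into \emph{phases}, where each use of (R2) ends a phase. Rule (R3) keeps the index and (R2) raises it by one. We claim that a phase with index $j$ that starts in a position $\tilde p$ is finite, and that it ends with a gap less than $V(\tilde p)+\eps_j$.

Let $m_0$ be the least integer with $m_0\eps_j>V(\tilde p)$, so that $m_0\eps_j\le V(\tilde p)+\eps_j$. By (i) and (ii), the level in the first step of the phase is at most $m_0$. A step that uses (R3) at level $m$ leads into $W_{j,m}$, by Lemma \ref{lem:rank}(a). It does not lead into $A_{j,m}$, because (R2) did not apply. By (ii), the level in the next step is at most $m$. Thus the levels do not increase during the phase.

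If the phase were infinite, its level would eventually be a constant $m$. A tail of the play would then be a fair play that starts in $W_{j,m}$, is consistent with $q_{j,m}$ and avoids $A_{j,m}$. This contradicts Lemma \ref{lem:rank}(b). So the phase ends with (R2) at some level $m\le m_0$. The gap is then less than $m_0\eps_j$, which proves the claim.

Applied to the first phase, the claim gives (b). It also shows that there are infinitely many phases. Their indices $j$ tend to infinity, and each of them ends with a gap less than $V^*+\eps_j$. This gives (a).
\end{proof}

We can now state the min-max theorem in full.

\begin{theorem}\label{thm:main}
Let $X$ be a length space and let $k\ge1$.
\begin{enumerate}[\rm(a)]
\item For every agility $\tau$ we have $\ValC(\tau)=\ValR(\tau)\le\Val$. If $\tau$ is bounded, then their common value $\Val(\tau)$ is at least $\Val-\|\tau\|$.
\item We have
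$$
   \Val\;=\;\sup_\tau\,\sup_s\,\inf_q\, v_\tau(s,q)\;=\;\min_{q\ \mathrm{memoryless}}\ \sup_\tau\,\sup_s\, v_\tau(s,q)\;=\;\sup_{H\ \mathrm{haven}}w(H).
$$
The last supremum is attained if $X$ is compact.
\item For every real $a<\Val$, the robber has one initial position and one memoryless strategy that guarantee $v\ge a-\|\tau\|$ for all bounded agility functions $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary \ref{cor:fixed} gives $\ValC(\tau)=\ValR(\tau)\le V^*$ for every $\tau$, and $\Val(\tau)\ge V^*-\|\tau\|$ for bounded $\tau$. Taking constant agility functions that tend to 0, we obtain $\Val=V^*$. This proves (a) and identifies the first, second and last terms in (b).

Every memoryless $q$ is available to the cops for each $\tau$, so it satisfies $\sup_\tau\sup_s v_\tau(s,q)\ge\Val$. By Theorem \ref{thm:universal}(a), equality holds for $q_0$. Together with Lemma \ref{lem:max}, this proves (b).

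For (c), choose a haven $H$ with $w(H)>a$, start in $H$, and apply Lemma \ref{lem:chase} with $\eta=w(H)-a$.
\end{proof}

Thus, for any length space and any $k$, exactly one of two things happens. Either $k$ cops have one memoryless strategy that brings them arbitrarily close to the robber in every fair play, or the robber has one initial position and one memoryless strategy that keep him at a fixed positive distance whenever all steps are short enough.

One question about exact capture remains. If the cops can catch the robber for every announced agility, can they also catch him in the free game? Theorem \ref{thm:time} gives a positive answer when the space is compact and the capture time from each position is bounded independently of the agility. In that case $q_0$ catches him as well, by Theorem \ref{thm:universal}(c). We do not know the answer in general.

\end{document}
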